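# Joint Adversarial and Certified Training without Smoothness or Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a convergence guarantee for joint adversarial and certified training that applies to ReLU networks. The theorem of Fan and Li (2021) needs smooth losses, a strongly concave inner problem and two gradients that agree. We assume only that the losses are Lipschitz in the parameters and that the attack is nearly optimal in value. Our method reaches a $(\rho,\gamma)$-Goldstein Pareto stationary point of the true robust loss and the certified loss, and can lower both in every epoch. If the attack has at most $e^k$ possible outputs per example, the method uses $\tilde O(k\rho^{-1}\gamma^{-5})$ attacks, regardless of the number of parameters. The earlier bounds known to us at this generality grow at least linearly with that number, even for one objective. The main tool is an estimator of the robust gradient that remains valid where Danskin's theorem fails. Lower bounds show that the factor $k$ and the coefficient of the attack error are optimal up to logarithms.

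## Introduction

Robust training of a network with parameters $\theta\in\mathbb R^p$ seeks to minimize the *robust loss* (Madry et al. 2018)

$$\mathcal L(\theta)=\mathbb E_z\Big[\sup_{x'\in\mathbb S_z}\ell_z(\theta,x')\Big],\tag{1}$$

where $\mathbb S_z$ contains the allowed perturbations of example $z$. An attack bounds the supremum from below. A verifier bounds it from above and yields an *abstract loss* $\overline{\mathcal L}$.

Fan and Li (2021) train on both bounds at once. Their main theorem states that, when the two gradients have positive inner product,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le 8\sigma\sqrt{\frac{L\Delta}{T}}+\frac{7L_{\theta x}^2\delta}{3\mu}.\tag{2}$$

Here $L$ and $L_{\theta x}$ are smoothness constants, $\mu$ is the strong concavity of the inner problem, $\sigma^2$ is the gradient variance, $\Delta$ is the initial gap and $\delta$ is the attack error. ReLU networks are in general neither smooth in $\theta$ nor concave in $x'$. Three lines of work bear on this gap.

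**Adversarial training.** Bound (2) builds on Wang et al. (2019). Jin, Netrapalli and Jordan (2020) remove concavity but keep smoothness, which makes the gradient at an adversarial example an approximate subgradient of (1). Without smoothness that gradient can have the wrong sign, however accurate the attack. Liu et al. (2025) give a related example. Pauwels (2021) proves asymptotic convergence for tame min-max problems and shows that the underlying formula fails for general Lipschitz losses.

**Multiple objectives.** Stochastic multi-gradient methods handle disagreement by seeking Pareto stationary points (Fernando et al. 2023). Recent analyses match the single-objective rates (Chen 2026; Zhuo, Yang and Zhou 2026). They assume smoothness or generalized smoothness, together with unbiased gradients of every objective.

**Nonsmooth optimization.** With unbiased gradients, a Goldstein stationary point of a Lipschitz function can be found in $O(\rho^{-1}\gamma^{-3})$ steps (Cutkosky, Mehta and Orabona 2023, improving on Zhang et al. 2020). An attack does not supply such gradients. Nonsmooth minimax problems have therefore been treated by zeroth-order methods (Pougkakiotis and Kalogerias 2025; Shi and Luo 2026). The best zeroth-order bound we know is $O(p\rho^{-1}\gamma^{-3})$ (Kornowski and Shamir 2024), which pays for every parameter.

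| Result | Loss in $\theta$ | Loss in $x'$ | Objectives | Attacks |
|---|---|---|---|---|
| Wang et al. (2019) | smooth | strongly concave | one | $O(\gamma^{-4})$ |
| Fan and Li (2021) | smooth | strongly concave | two, agreeing | $O(\gamma^{-4})$ |
| Jin et al. (2020) | smooth | arbitrary | one | $O(\gamma^{-4})$ |
| Kornowski and Shamir (2024), run on exact attacks | Lipschitz | arbitrary | one | $O(p\rho^{-1}\gamma^{-3})$ |
| **Theorem 2** | Lipschitz | arbitrary | two | $\tilde O(k\rho^{-1}\gamma^{-5})$ |

*Table 1: Cost of reaching accuracy $\gamma$. Rows 1–2 measure the gradient, row 3 the gradient of the Moreau envelope, and rows 4–5 Goldstein stationarity.*

**This work: the robust gradient from attacks alone.** Freezing the adversarial examples gives a lower bound on the robust loss. The gap between the two is nonnegative and nearly zero at the attacked parameters. Descent on the gap therefore soon reaches points where its gradient is small, and there backpropagation returns the robust gradient. We show how to run this descent at a cost independent of $p$.

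**Main contributions.**

- An estimator of the smoothed robust gradient whose cost depends on the description length $k$ of an adversarial example, and not on $p$ (Theorem 1).
- A convergence theorem for joint training without smoothness, concavity or agreement (Theorem 2).
- Lower bounds on the dependence on the attack error and on $k$ (Theorem 3).

## Background

A sample $z$ consists of an input, its label and the random seed of the attack. The set $\mathbb S_z$ is arbitrary, and the usual choice is an $\ell_\infty$ ball of radius $\epsilon$ in $\mathbb R^n$. The attack returns $A_z(\theta)\in\mathbb S_z$. Write

$$\phi_z(\theta)=\sup_{x'\in\mathbb S_z}\ell_z(\theta,x'),\qquad \hat\phi_z(\theta)=\ell_z(\theta,A_z(\theta)).$$

All maps are assumed measurable and all expected losses finite. For fixed $z$ and $x'$, backpropagation needs to be correct only for almost every $\theta$. Norms are Euclidean unless marked, and $C$ denotes absolute constants.

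**Interval bound propagation (IBP).** IBP (Gowal et al. 2018) computes an explicit bound $\bar\ell_z\ge\phi_z$, and $\overline{\mathcal L}=\mathbb E\bar\ell_z$. It splits each weight into positive and negative parts, so $\bar\ell_z$ generally has kinks even for smooth activations. Our results allow any Lipschitz abstract loss.

**Goldstein stationarity.** Let $\partial_\rho f(\theta)$ be the convex hull of the Clarke subgradients of $f$ at points within distance $\rho$ of $\theta$ (Goldstein 1977). For $\kappa_{\min}\in[0,1]$, define

$$\mathcal S_\rho(\theta)=\min\big\{\|\kappa a+(1-\kappa)\bar a\|:\ \kappa\in[\kappa_{\min},1],\ a\in\partial_\rho\mathcal L(\theta),\ \bar a\in\partial_\rho\overline{\mathcal L}(\theta)\big\}.$$

For $\kappa_{\min}=0$ this measures Pareto stationarity, as in Gebken and Peitz (2021). For $\kappa_{\min}=1$ it measures stationarity of the robust loss alone.

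**Gaussian smoothing.** Every $\xi$, with or without an index, is a standard Gaussian vector in $\mathbb R^p$. We write $f_r(\theta)=\mathbb Ef(\theta+r\xi)$ (Nesterov and Spokoiny 2017).

## Methodology

**Overview.** Let $G$ be the Lipschitz constant of the losses and fix a smoothing radius $R$. Algorithm 1 estimates $\nabla\mathcal L_R(\theta)$ by descending the gap between the robust loss and the loss with frozen attacks. The frozen loss is differentiated by backpropagation. The robust loss is accessed through a two-point difference (Shamir 2017).

Such a difference carries noise of norm about $G\sqrt p$, which is the source of the factor $p$ in earlier bounds. We use it only to choose the *sign* of a Gaussian step. The step then acts like additional smoothing, and we compensate by shrinking the radius $r_t$ at which the gap is smoothed. Sign-flipped steps also appear in the Barker proposal (Livingstone and Zanella 2022), and the variance bookkeeping follows Lindeberg's replacement method.

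> **Algorithm 1: Gap Descent** $(\theta,R,N)$, for $N\ge3$
>
> Set $B=G\sqrt{\log N}$, $\eta=R/(8GN)$, $s=\eta B$, $r_t=s\sqrt{2N-t}$, $R_0=\sqrt{R^2-r_0^2}$ and $w_0=0$.
>
> For $t=0,\dots,N-1$, draw fresh independent $z,z',\xi,\xi_0,\xi_1,\xi_2$ and do the following.
>
> 1. Compute $Y=[\hat\phi_z(\theta+R\xi)-\hat\phi_z(\theta-R\xi)]/(2R)$.
> 2. Draw $\beta\in\{-1,1\}$ with conditional mean $\mathrm{clip}(Y,-B,B)/B$.
> 3. Compute $x'=A_{z'}(\theta+R_0\xi_0+r_0\xi_1)$.
> 4. Compute $g_t=\nabla_\theta\ell_{z'}(\theta+R_0\xi_0+w_t+r_t\xi_2,\ x')$.
> 5. Set $w_{t+1}=w_t+\eta g_t-s\beta\xi$.
>
> Return $\hat g=\frac1N\sum_t g_t$.

**Nearly unbiased gradients.** Training needs small bias but tolerates variance, so we apply randomized multilevel Monte Carlo (Blanchet and Glynn 2015; Asi et al. 2021). For a target accuracy $\gamma\le G$, set

$$\omega=\gamma/16,\quad \Sigma=\sqrt2\,C_1G,\quad J=\lceil\log_2(2C_1G/\omega)\rceil,\quad N_j=\lceil16^jk(J+\log k)\rceil,$$

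where $C_1\ge1$ is an absolute constant fixed in Lemma 4. Let $\hat g_j,\hat g_j'$ be independent runs of Algorithm 1 with $N=N_j$, and let $\hat g_0'=0$. With independent $\chi_j\sim\mathrm{Bernoulli}(8^{-j})$, form

$$Z=\sum_{j=1}^J8^j\chi_j(\hat g_j-\hat g'_{j-1}).$$

Only the terms with $\chi_j=1$ are computed. The procedure $\mathrm{RobustGrad}(\theta)$ averages $2^J$ independent copies of $Z$ and projects the result onto the centered ball of radius $\Sigma^2/\omega$.

### Joint Training as Nonsmooth Two-Objective Optimization

Algorithm 2 uses the online-to-nonconvex conversion of Cutkosky et al. (2023), with a second online learner for the weight of the two losses. As in Fan and Li's method, the weight depends only on past gradients. The symbol $\Pi$ denotes projection.

> **Algorithm 2: Joint Training** $(\theta^0,K,M)$
>
> Set $\alpha=\omega/\Sigma^2$. For epochs $i=0,\dots,K-1$:
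>
> 1. Set $\theta_0=\theta^i$, $u_1=0$ and $\kappa_1=1$.
> 2. For $t=1,\dots,M$, with fresh randomness:
>    - Set $\theta_t=\theta_{t-1}+\frac{\rho}{2M}u_t$, and draw $\tilde\theta_t$ uniformly on the segment $[\theta_{t-1},\theta_t]$.
>    - Compute $g_t=\mathrm{RobustGrad}(\tilde\theta_t)$ and $\bar g_t=\nabla\bar\ell_z(\tilde\theta_t+R\xi)$.
>    - Set $m_t=\kappa_tg_t+(1-\kappa_t)\bar g_t$ and $u_{t+1}=\Pi_{\|u\|\le1}(u_t-\alpha m_t)$.
>    - Set $\kappa_{t+1}=\Pi_{[\kappa_{\min},1]}(\kappa_t+\alpha\langle g_t-\bar g_t,u_t\rangle)$.
> 3. If $\|\frac1M\sum_tm_t\|\le13\omega$, return $\hat\theta=\theta^i$. Otherwise accept the epoch and set $\theta^{i+1}=\theta_M$.

### Theoretical Analysis

**Assumption 1.** For all $z$ and $x'$, the functions $\ell_z(\cdot,x')$ and $\bar\ell_z$ are $G$-Lipschitz.

This holds for ReLU networks with cross-entropy and IBP losses when inputs are bounded and weights are clipped to a box.

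**Assumption 2.** For every $\theta$, we have $\mathbb E_z[\phi_z(\theta)-\hat\phi_z(\theta)]\le\delta$. For every $z$, the map $A_z$ takes at most $e^k$ values, where $k\ge1$.

The first condition is only an average over the data. Under concavity it follows from the first-order stationary condition (FOSC) used for (2).

The second condition can be enforced by rounding. Suppose $\mathbb S_z$ is an $\ell_\infty$ ball and $\ell_z(\theta,\cdot)$ is $G_x$-Lipschitz in that norm. Rounding any attack to a grid adds at most $\delta$ to its error and leaves $\lceil\epsilon G_x/\delta\rceil^n$ outputs. Thus $k$ is at most the input dimension times a logarithm. The outputs are never enumerated.

**Theorem 1 (Robust gradient).** *Under Assumptions 1 and 2, Algorithm 1 uses $3N$ attacks and $N$ backward passes, and*

$$\mathbb E\|\hat g-\nabla\mathcal L_R(\theta)\|^2\le C\Big(G^2\sqrt{\frac{k\log N}{N}}+\frac{G\delta}{R}\Big).$$

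For the main theorem, fix $\rho>0$, $\gamma\in(0,G]$, $\nu\in(0,1)$ and a finite $\Delta\ge\max\{\mathcal L(\theta^0)-\inf\mathcal L,\ G\rho\}$. Set

$$R_*=\frac{\rho}{2\sqrt p+2\sqrt{2\log(32G/\gamma)}},\qquad K=\Big\lceil\frac{12\Delta}{\rho\gamma}\Big\rceil,\qquad M=\Big\lceil\frac{4\Sigma^2}{\omega^2}\log\frac{10K}{\nu}\Big\rceil.$$

The notation $\tilde O$ hides logarithms of $k$, $G/\gamma$, $K$ and $1/\nu$.

**Theorem 2 (Joint training).** *There is an absolute constant $c_0>0$ with the following property. Suppose Assumptions 1 and 2 hold, $0<R\le R_*$ and $\delta\le c_0R\gamma^2/G$. Then, with probability at least $1-\nu$:*

1. *Algorithm 2 returns a point with $\mathcal S_\rho(\hat\theta)\le\gamma$.*
2. *Every accepted epoch lowers $\kappa\mathcal L_R+(1-\kappa)\overline{\mathcal L}_R$ by at least $\rho\gamma/8$, simultaneously for all $\kappa\in[\kappa_{\min},1]$.*
3. *If also $R\le\rho\gamma/(32G\sqrt p)$, every accepted epoch lowers $\kappa\mathcal L+(1-\kappa)\overline{\mathcal L}$ by at least $\rho\gamma/16$ for all such $\kappa$.*

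*The algorithm makes $\tilde O(\Delta G^2/(\rho\gamma^3))$ updates and abstract-loss evaluations. Its expected number of attacks and backward passes is*

$$\tilde O\Big(\frac{k\,\Delta G^4}{\rho\,\gamma^5}\Big).$$

All proofs are in the Appendix. With $\kappa_{\min}=0$, parts 2 and 3 give descent in both losses, whether or not their gradients agree. With $\kappa_{\min}=1/2$, if the pair $a,\bar a$ attaining $\mathcal S_\rho(\hat\theta)$ has $\langle a,\bar a\rangle\ge0$, then $\|a\|\le2\gamma$. Agreement thus yields stationarity of the robust loss itself, as in (2). With $\kappa_{\min}=1$ that conclusion is unconditional.

For $R=R_*$ and a budget of $Q$ attacks, the guarantee takes the form of (2):

$$\mathcal S_\rho(\hat\theta)^2=\tilde O\bigg(\Big(\frac{k\Delta G^4}{\rho Q}\Big)^{2/5}+\frac{G\sqrt p}{\rho}\,\delta\bigg).\tag{3}$$

The attack count improves on the zeroth-order bound once $p$ exceeds $kG^2/\gamma^2$ by logarithmic factors. When more regularity is available, one attack per update suffices.

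**Corollary 1.** *Keep Assumption 1 and $R\le R_*$. Replace $\mathrm{RobustGrad}(\theta)$ by $\nabla_\theta\ell_z(\theta',A_z(\theta'))$, where $\theta'=\theta+R\xi$ and the attack is held fixed when differentiating. Parts 1–3 of Theorem 2 then hold with $\tilde O(\Delta G^2/(\rho\gamma^3))$ attacks in each of two cases.*

*(a) Each $\ell_z(\cdot,x')$ has an $L_{\theta\theta}$-Lipschitz gradient, the first condition of Assumption 2 holds, and $2\delta(L_{\theta\theta}+G/R)\le\omega^2$.*

*(b) The smoothness and strong concavity assumptions of Fan and Li hold, every attack has FOSC value at most $\delta$, and $L_{\theta x}^2\delta/\mu\le\omega^2$.*

In case (b), let $L$ bound the smoothness of both objectives, and take $\rho=\gamma/L$ and $\kappa_{\min}=1/2$. Some $\kappa\ge1/2$ then satisfies $\|\kappa\nabla\mathcal L(\hat\theta)+(1-\kappa)\nabla\overline{\mathcal L}(\hat\theta)\|\le2\gamma$. If these two gradients agree, then $\|\nabla\mathcal L(\hat\theta)\|\le4\gamma$. After $T$ updates this reads

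$$\|\nabla\mathcal L(\hat\theta)\|^2=\tilde O\big(G\sqrt{L\Delta/T}\big)+O(L_{\theta x}^2\delta/\mu).$$

This recovers the order of (2), with $G$ in place of $\sigma$ and with agreement needed only at the output.

Finally, we show that neither $\sqrt p$ nor $k$ can be removed from (3). Call a randomized method *attack-based* if each query calls the attack, evaluates the abstract loss, or evaluates $\ell(\theta,x')$ at any $\theta$ and a previously returned $x'$. Evaluations include the gradient in $\theta$.

**Theorem 3 (Lower bounds).** *Let $0<\delta\le G\rho$, $\kappa_{\min}=1$ and $H=86G\rho/\delta$. For every attack-based method with $Q$ queries, there are instances satisfying Assumptions 1 and 2, with $\Delta=11G\rho$, on which the probability that $\mathcal S_\rho(\hat\theta)\le G/5$ is at most*

*(a) $2(Q+1)\exp\big(-p\delta^2/(882G^2\rho^2)\big)$, for an instance with $k=1$;*

*(b) $2H^Qe^{-p/200}$, for an instance with $k=p\log H$.*

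By (a), an attack error of order $G\rho\sqrt{\log(Q+1)/p}$ already prevents constant accuracy. The coefficient of $\delta$ in (3) is therefore optimal up to logarithms. By (b), $\tilde\Omega(k)$ queries can be necessary even when $\delta$ is a small multiple of $G\rho/\sqrt p$, as Theorem 2 permits.

## Example

We report no experiments. A one-neuron network illustrates why the gradient estimator has to change. For $|\theta|<1$, let

$$\ell(\theta,x')=2x'-3\,\mathrm{ReLU}(x'-\theta)-\theta,\qquad x'\in[-1,1].$$

The maximizer is $x'=\theta$, so $\mathcal L(\theta)=\theta$ has derivative $+1$. An attack that returns a point just below $\theta$ is arbitrarily accurate, yet backpropagation there gives $-1$. The IBP bound is $2-\theta$, whose derivative is also $-1$. The two computed gradients agree, and descending along either one *raises* the robust loss.

Now freeze $x'=\theta$ and shift the parameter by a small $w$. The gap equals $2w$ for $w>0$ and $-w$ for $w<0$. Its Gaussian smoothing is stationary when one third of the mass lies on $w>0$. The mean backpropagated gradient there is $\frac13(-1)+\frac23(2)=1$, which is correct.

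## Conclusion

Joint adversarial and certified training admits a convergence guarantee for Lipschitz losses, with a number of attacks governed by the size of an adversarial example and not by the parameter count. The guarantee concerns a new training scheme. Like (2), it presumes an accurate attack, which may be expensive to compute. We do not know whether the exponent in $\gamma^{-5}$ can be lowered to $3$ without a factor of $p$.

## Appendix

### Auxiliary Lemmas

We use three standard facts (Boucheron, Lugosi and Massart 2013).

- *Poincaré inequality:* $\mathrm{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$.
- *Concentration:* if $f$ is $\Lambda$-Lipschitz, then $f(\xi)-\mathbb Ef(\xi)$ is subgaussian with variance proxy $\Lambda^2$.
- *Maximal inequality:* the maximum of at most $e^k$ such centered variables has mean at most $\Lambda\sqrt{2k}$.

**Lemma 1.** *If $f$ is $\Lambda$-Lipschitz, then $|f_r-f|\le\Lambda r\sqrt p$ and*

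$$\nabla f_r(w)=\mathbb E\nabla f(w+r\xi)=\tfrac1r\mathbb E[f(w+r\xi)\xi],\qquad\|\nabla^2f_r(w)\|_F\le\Lambda/r.$$

*Proof.* The first bound uses $\mathbb E\|\xi\|\le\sqrt p$. The gradient formulas follow by differentiating $f$ or the Gaussian density. Doing each once gives $\partial_j\partial_if_r(w)=\mathbb E[\partial_if(w+r\xi)\xi^{(j)}]/r$, where $\xi^{(j)}$ is the $j$-th coordinate. These coordinates are orthonormal in $L^2$. Bessel's inequality, summed over $i$, gives $\|\nabla^2f_r\|_F^2\le\mathbb E\|\nabla f(w+r\xi)\|^2/r^2$. ∎

The next lemma is the reason that no factor of $p$ appears.

**Lemma 2.** *Let $V$ be $\Lambda$-Lipschitz and $r^2=r'^2+s^2$ with $r',s>0$. Let $\beta\in\{-1,1\}$ depend arbitrarily on $\xi$. Let $u$ be independent of $(\beta,\xi)$, with $\|u\|\le s$. Then*

$$\mathbb EV_{r'}(w+u-s\beta\xi)\le V_r(w)+\big\langle\nabla V_r(w),\ \mathbb Eu-s\,\mathbb E[\beta\xi]\big\rangle+\frac{5\Lambda s^2}{2r'}.$$

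*Proof.* Condition on $u$, put $w'=w+u$, and define $P$ by

$$V_{r'}(w'+s\xi)=V_r(w')+s\langle\nabla V_r(w'),\xi\rangle+P(\xi).$$

Since $(V_{r'})_s=V_r$, we have $\mathbb EP=0$ and $\mathbb E\nabla P=0$. Two applications of the Poincaré inequality and Lemma 1 give

$$\mathbb EP^2\le\mathbb E\|\nabla P\|^2\le\mathbb E\|\nabla^2P\|_F^2\le(\Lambda s^2/r')^2.$$

Split $P=P_{\rm even}+P_{\rm odd}$. Then $P(-\beta\xi)=P_{\rm even}(\xi)-\beta P_{\rm odd}(\xi)$. Moreover, $\mathbb EP_{\rm even}=0$ and $\mathbb EP_{\rm odd}^2\le\mathbb EP^2$. Hence

$$\mathbb E[V_{r'}(w'-s\beta\xi)\mid u]\le V_r(w')-s\langle\nabla V_r(w'),\mathbb E[\beta\xi]\rangle+\Lambda s^2/r'.$$

By Lemma 1,

$$V_r(w')\le V_r(w)+\langle\nabla V_r(w),u\rangle+\frac{\Lambda s^2}{2r},\qquad\|\nabla V_r(w')-\nabla V_r(w)\|\le\frac{\Lambda s}{r}.$$

Also $\|\mathbb E[\beta\xi]\|\le1$, because $\mathbb E|\langle\xi,v\rangle|\le1$ for unit $v$. Substitute these bounds, use $r\ge r'$, and average over $u$. ∎

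### Proof of Theorem 1

Put $a=\nabla\mathcal L_R(\theta)$ and $F=\mathcal L_{R_0}$, so that $F_{r_0}=\mathcal L_R$. Since $\|\hat g-a\|\le2G$, we may assume $\delta\le GR$. The parameters satisfy

$$r_0=\tfrac R8\sqrt{2\log N/N}\le R/8,\qquad R_0\ge R/2,\qquad\eta G\le s,\qquad r_t\ge s\sqrt N\quad(t\le N).$$

With $x'$ as in step 3, define the frozen loss

$$q(w)=\mathbb E\,\ell_{z'}(\theta+R_0\xi_0+w,\ x').$$

It is a deterministic $G$-Lipschitz function. Since $\ell_{z'}\le\phi_{z'}$, we have $q(w)\le F(\theta+w)$ for all $w$. By Lemma 1, the mean of $g_t$ given the past is $\nabla q_{r_t}(w_t)$.

The following selection-bias estimate, in the spirit of Russo and Zou (2016), is the only place where the bound on the number of attack outputs is used.

**Lemma 3.** $F_{r_0}(\theta)-q_{r_0}(0)\le\delta+Gr_0\sqrt{2k}$.

*Proof.* Condition on $z'$ and $\xi_0$, and put $\vartheta=\theta+R_0\xi_0$. For each $x$ in the range of $A_{z'}$, let

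$$X_x=\ell_{z'}(\vartheta+r_0\xi_1,x)-\mathbb E_\xi\,\ell_{z'}(\vartheta+r_0\xi,x).$$

Each $X_x$ is a centered, $Gr_0$-Lipschitz function of $\xi_1$. Thus $\mathbb EX_{x'}\le\mathbb E\max_xX_x\le Gr_0\sqrt{2k}$. Removing the conditioning and using Assumption 2,

$$q_{r_0}(0)=\mathbb E\hat\phi_{z'}(\vartheta+r_0\xi_1)-\mathbb EX_{x'}\ge\mathcal L_R(\theta)-\delta-Gr_0\sqrt{2k}.\qquad∎$$

**Step 1: the mean of the signed step.** Let $b=B\,\mathbb E[\beta\xi]-a$. Define $Y^*$ like $Y$, with $\phi_z$ in place of $\hat\phi_z$. Lemma 1 gives $\mathbb E[Y^*\xi]=a$. Assumption 2 gives $\mathbb E_z|Y-Y^*|\le\delta/R$ for every $\xi$.

For each $z$, the variable $Y^*$ is an odd, $G$-Lipschitz function of $\xi$. Therefore

$$\mathbb E(|Y^*|-B)_+^2\le\int_0^\infty4\tau\,e^{-(B+\tau)^2/(2G^2)}\,d\tau\le4G^2e^{-B^2/(2G^2)}=\frac{4G^2}{\sqrt N}.$$

We have $b=\mathbb E[(\mathrm{clip}(Y,-B,B)-Y^*)\xi]$, and the scalar factor is at most $|Y-Y^*|+(|Y^*|-B)_+$ in absolute value. Testing against unit vectors and applying Cauchy–Schwarz yields

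$$\|b\|\le\delta/R+2GN^{-1/4}.\tag{4}$$

**Step 2: a potential.** Let $D(w)=\nabla F(\theta+w)-a$ and $\lambda=R_0/(2G)$. Define

$$V(w)=F(\theta+w)-q(w)+\lambda\|D(w)\|^2\ \ge\ \lambda\|D(w)\|^2.$$

By Lemma 1, the gradient of $\lambda\|D\|^2$ has norm at most $\|D\|\le2G$. So $V$ is $4G$-Lipschitz.

Put $d_t=a-\nabla q_{r_t}(w_t)$ and $\zeta_t=\nabla V_{r_t}(w_t)-d_t$. Then $\zeta_t$ is the average of $D+\nabla(\lambda\|D\|^2)$ over the points $w_t+r_t\xi$. It follows that

$$\|\zeta_t\|^2\le4\,\mathbb E_\xi\|D(w_t+r_t\xi)\|^2\le\frac4\lambda V_{r_t}(w_t)\le\frac{16G}{R}V_{r_t}(w_t).\tag{5}$$

Let $v_t=\mathbb EV_{r_t}(w_t)\ge0$. Since $\mathbb ED(r_0\xi)=0$, the Poincaré inequality and Lemma 1 give $\mathbb E\|D(r_0\xi)\|^2\le r_0^2G^2/R_0^2$. With Lemma 3 and $k\ge1$,

$$v_0\le\delta+Gr_0\sqrt{2k}+\frac{Gr_0^2}{2R_0}\le\delta+2Gr_0\sqrt k.\tag{6}$$

**Step 3: descent.** Given the past, $u=\eta g_t$ is independent of $(\beta,\xi)$ and has norm at most $s$. Its mean satisfies $\mathbb Eu-s\mathbb E[\beta\xi]=-\eta(d_t+b)$. Since $r_t^2=r_{t+1}^2+s^2$, Lemma 2 gives

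$$v_{t+1}\le v_t-\eta\,\mathbb E\langle d_t+\zeta_t,\ d_t+b\rangle+\frac{10\eta GB}{\sqrt N}.$$

Use the identity $2\langle d+\zeta,d+b\rangle=\|d\|^2+\|d+\zeta+b\|^2-\|\zeta\|^2-\|b\|^2$, together with (5) and $8\eta G/R=1/N$. This yields

$$v_{t+1}\le\Big(1+\frac1N\Big)v_t-\frac\eta2\mathbb E\|d_t\|^2+\eta\Big(\frac{\|b\|^2}2+\frac{10GB}{\sqrt N}\Big).$$

Divide by $(1+1/N)^{t+1}\in[1,e]$, sum over $t$, and use $v_N\ge0$:

$$\frac1N\sum_{t<N}\mathbb E\|d_t\|^2\le2e\Big(\frac{v_0}{\eta N}+\frac{\|b\|^2}2+\frac{10GB}{\sqrt N}\Big).$$

By (6) and $r_0=\eta B\sqrt{2N}$, we have $v_0/(\eta N)\le8G\delta/R+3GB\sqrt{k/N}$. By (4) and $\delta\le GR$, we have $\|b\|^2/2\le G\delta/R+4G^2/\sqrt N$. So the average of $\mathbb E\|d_t\|^2$ obeys the bound in the theorem.

Finally,

$$\hat g-a=\frac1N\sum_t\big(g_t-\nabla q_{r_t}(w_t)\big)-\frac1N\sum_td_t.$$

The first term is an average of martingale differences and has second moment at most $G^2/N$. Jensen's inequality bounds the second term. ∎

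### Proof of Theorem 2

Call a random vector $g$ a *valid estimate* of a vector $a$ if

$$\|\mathbb Eg-a\|\le\omega,\qquad\mathbb E\|g\|^2\le\Sigma^2,\qquad\|g\|\le\Sigma^2/\omega.\tag{7}$$

By Lemma 1, $\nabla\bar\ell_z(\theta+R\xi)$ is a valid estimate of $\nabla\overline{\mathcal L}_R(\theta)$.

**Lemma 4.** *For suitable absolute constants $C_1$ and $c_0$, if $\delta\le c_0R\gamma^2/G$, then $\mathrm{RobustGrad}(\theta)$ is a valid estimate of $a=\nabla\mathcal L_R(\theta)$. Its expected cost is $\tilde O(kG^2/\gamma^2)$ attacks and backward passes.*

*Proof.* First let $J\ge1$ be any integer with $\delta\le GR\,4^{-J}$. Since $\log N_j\le C(J+\log k)$, Theorem 1 gives $\mathbb E\|\hat g_j-a\|^2\le CG^24^{-j}$ for $1\le j\le J$. The same bound holds for $\hat g'_j$, including $j=0$.

The means telescope, so $\mathbb EZ=\mathbb E\hat g_J$, which has norm at most $G$. The terms of $Z$ are independent, so

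$$\mathbb E\|Z-\mathbb EZ\|^2\le\sum_{j=1}^J8^j\,\mathbb E\|\hat g_j-\hat g'_{j-1}\|^2\le C2^JG^2.$$

Hence there is an absolute $C_1\ge1$, independent of $J$, such that the average $\bar Z$ of $2^J$ copies satisfies

$$\|\mathbb E\bar Z-a\|\le C_1G2^{-J},\qquad\mathbb E\|\bar Z\|^2\le C_1^2G^2.$$

Our choice of $J$ makes the bias at most $\omega/2$. It also gives $2^J<64C_1G/\gamma$, so $c_0=(64C_1)^{-2}$ ensures $\delta\le GR\,4^{-J}$.

The projection does not increase the norm. It moves the mean by at most $\mathbb E\|\bar Z\|^2/(\Sigma^2/\omega)\le\omega/2$. This proves (7). The expected cost is $O(2^J\sum_j8^{-j}N_j)=O(4^Jk(J+\log k))$. ∎

There are at most $KM$ updates, so Lemma 4 gives the stated costs. The rest of the proof uses only (7) and Assumption 1.

**Step 1: concentration.** We use the Bernstein form of Theorem 3.4 of Pinelis (1994). Suppose a martingale in a Euclidean space starts at zero, has increments of norm at most $U$, and has conditional second moments summing to at most $W$. Then its final norm exceeds $\tau$ with probability at most $2\exp(-\tau^2/(2W+2U\tau/3))$.

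Fix an epoch. Let $\mathbb E_t$ condition on everything before $\tilde\theta_t$ is drawn, which includes $u_t$ and $\kappa_t$. Let $X_t$ be any of the five sequences

$$m_t,\qquad\langle g_t,u_t\rangle,\qquad\langle\bar g_t,u_t\rangle,\qquad\alpha\|g_t\|^2,\qquad\alpha\|\bar g_t\|^2.$$

Each has $\|X_t\|\le\Sigma^2/\omega$ and $\mathbb E_t\|X_t\|^2\le\Sigma^2$. For the last two, this follows from $\alpha\|g_t\|\le1$ and $\alpha\|\bar g_t\|\le1$. Taking $U=2\Sigma^2/\omega$ and $W=M\Sigma^2$ shows that

$$\Big\|\sum_{t=1}^M(X_t-\mathbb E_tX_t)\Big\|\le\omega M\tag{8}$$

fails with probability at most $2e^{-\omega^2M/(4\Sigma^2)}\le\nu/(5K)$. With probability at least $1-\nu$, (8) therefore holds for all five sequences in all executed epochs. We work on this event.

**Step 2: accepted epochs.** Write $\bar m=\frac1M\sum_tm_t$. Expanding the squared distance to a comparator in each projected update and telescoping gives, for $\|u\|\le1$ and $\kappa\in[\kappa_{\min},1]$,

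$$\sum_t\langle m_t,u_t-u\rangle\le\frac1{2\alpha}+\frac\alpha2\sum_t\|m_t\|^2,$$

$$\sum_t(\kappa-\kappa_t)\langle g_t-\bar g_t,u_t\rangle\le\frac1{2\alpha}+\frac\alpha2\sum_t\|g_t-\bar g_t\|^2.$$

Add these and choose $u$ opposite to $\bar m$:

$$\sum_t\langle\kappa g_t+(1-\kappa)\bar g_t,u_t\rangle\le-M\|\bar m\|+\frac1\alpha+\frac{3\alpha}2\sum_t\big(\|g_t\|^2+\|\bar g_t\|^2\big)\le M(7\omega-\|\bar m\|).$$

The last step uses $1/\alpha\le\omega M$. It also uses (7) and (8), which bound each of $\alpha\sum\|g_t\|^2$ and $\alpha\sum\|\bar g_t\|^2$ by $2\omega M$.

Let $a_t=\mathbb E_t\nabla\mathcal L_R(\tilde\theta_t)$ and $\bar a_t=\mathbb E_t\nabla\overline{\mathcal L}_R(\tilde\theta_t)$. By the fundamental theorem of calculus,

$$\mathcal L_R(\theta_t)-\mathcal L_R(\theta_{t-1})=\frac\rho{2M}\langle a_t,u_t\rangle.$$

By (7) and (8), $\sum\langle a_t,u_t\rangle\le\sum\langle g_t,u_t\rangle+2\omega M$. Both statements hold for the abstract loss as well. So, for $f=\kappa\mathcal L_R+(1-\kappa)\overline{\mathcal L}_R$,

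$$f(\theta_M)-f(\theta_0)\le\frac\rho2(9\omega-\|\bar m\|).$$

An accepted epoch has $\|\bar m\|>13\omega$, so $f$ falls by more than $2\rho\omega=\rho\gamma/8$. This proves part 2. Part 3 follows because smoothing changes each endpoint value by at most $GR\sqrt p\le\rho\gamma/32$.

**Step 3: the output.** We have $\mathcal L_R(\theta^0)-\inf\mathcal L_R\le\Delta+G\rho/2\le3\Delta/2$. Accepting all $K$ epochs would lower $\mathcal L_R$ by more than this. Hence some epoch returns its starting point $\hat\theta$. In that epoch, (7) and (8) give

$$\Big\|\frac1M\sum_t\big(\kappa_ta_t+(1-\kappa_t)\bar a_t\big)\Big\|\le15\omega.\tag{9}$$

All segments of the epoch lie within $\rho/2$ of $\hat\theta$. Gaussian concentration and $R\le R_*$ give $\Pr(R\|\xi\|>\rho/2)\le\omega/(2G)$. By Lemma 1, each $a_t$ is thus within $\omega$ of $\partial_\rho\mathcal L(\hat\theta)$, and each $\bar a_t$ is within $\omega$ of $\partial_\rho\overline{\mathcal L}(\hat\theta)$.

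Replace them in (9) by their nearest points in these convex sets. The resulting vector has norm at most $16\omega=\gamma$. It has the form $\kappa a+(1-\kappa)\bar a$, with $\kappa=\frac1M\sum\kappa_t\ge\kappa_{\min}$ and with $a,\bar a$ in the two sets. This proves part 1. ∎

### Proof of Corollary 1

The new estimate $g$ has norm at most $G$, so only the bias condition in (7) needs checking. Let $a=\nabla\mathcal L_R(\theta)$.

(a) For every vector $u$,

$$\phi_z(\theta'+u)\ge\ell_z(\theta'+u,A_z(\theta'))\ge\hat\phi_z(\theta')+\langle g,u\rangle-\tfrac12L_{\theta\theta}\|u\|^2.$$

Take expectations and use that $\nabla\mathcal L_R$ is $G/R$-Lipschitz. This gives $\langle\mathbb Eg-a,u\rangle\le\delta+\frac12(L_{\theta\theta}+G/R)\|u\|^2$. Optimizing over $u$ yields $\|\mathbb Eg-a\|^2\le2\delta(L_{\theta\theta}+G/R)\le\omega^2$.

(b) Under these assumptions, the gradient at an attack with FOSC value at most $\delta$ is within $L_{\theta x}\sqrt{\delta/\mu}$ of the gradient at the exact maximizer (Wang et al. 2019; Lemma 1 of Fan and Li 2021). By Danskin's theorem the latter is $\nabla\phi_z(\theta')$, whose mean is $a$. ∎

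### Proof of Theorem 3

We use a single sample, a finite set $\mathbb S$, and $\theta^0=0$. Let $\Pi$ project onto the centered ball of radius $21\rho$. For $v$ uniform on the unit sphere, the robust loss will be

$$\Phi_v(\theta)=\Phi_0(\theta)-\tfrac G2\langle v,\Pi\theta\rangle,\qquad\Phi_0(\theta)=\tfrac G2(\|\theta\|-21\rho)_+.$$

It is $G$-Lipschitz and has initial gap $21G\rho/2$. The abstract loss is $\Phi_0+21G\rho/2$, which bounds $\Phi_v$ from above and does not depend on $v$.

By averaging, it suffices to bound the success probability of a deterministic method over random $v$. We use the spherical cap bound $\Pr(|\langle v,\mathbf e\rangle|\ge\tau)\le2e^{-p\tau^2/2}$ for a fixed unit vector $\mathbf e$.

**Claim.** *If $|\langle v,\theta\rangle|\le0.1\|\theta\|$, then every element of $\partial_\rho\Phi_v(\theta)$ has norm greater than $G/5$.*

If $\|\theta\|<20\rho$, the only element is $-Gv/2$. Otherwise, let $\|\theta'-\theta\|\le\rho$, and let $\mathbf e,\mathbf e'$ be the unit directions of $\theta,\theta'$. Then $\|\mathbf e-\mathbf e'\|\le0.1$ and $|\langle v,\mathbf e'\rangle|\le0.2$. Put $v_\perp=v-\langle v,\mathbf e'\rangle\mathbf e'$.

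Every Clarke subgradient at $\theta'$ is $G/2$ times a convex combination of $-v$ and $\mathbf e'-(21\rho/\|\theta'\|)v_\perp$. The vector $u=\mathbf e-v$ has $\|u\|<1.5$, and

$$\langle-v,u\rangle\ge0.9,\qquad\langle\mathbf e',u\rangle\ge0.7,\qquad\langle-v_\perp,u\rangle=\|v_\perp\|^2-\langle v_\perp,\mathbf e-\mathbf e'\rangle>0.$$

So every element of $\partial_\rho\Phi_v(\theta)$ has inner product at least $0.35G$ with $u$. Since $0.35/1.5>1/5$, the claim follows.

**Part (a).** We hide $v$ inside the attack error, adapting an idea of Singer and Vondrák (2015). Take $\mathbb S=\{x_0,x_1\}$ with

$$\ell(\cdot,x_0)=\Phi_v,\qquad\ell(\cdot,x_1)=\mathrm{median}\{\Phi_v-\delta,\ \Phi_0-\delta/2,\ \Phi_v\}.$$

The attack always returns $x_1$. Both assumptions hold with $k=1$.

Let $\tau=\delta/(21G\rho)<0.1$. If $\theta=0$ or $|\langle v,\theta\rangle|<\tau\|\theta\|$, then $|\Phi_v(\theta)-\Phi_0(\theta)|<\delta/2$. In that case $\ell(\cdot,x_1)=\Phi_0-\delta/2$ near $\theta$.

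Run the method against the function $\Phi_0-\delta/2$. This fixes at most $Q$ query points and one output, all independent of $v$. Except with probability $2(Q+1)e^{-p\tau^2/2}$, all of them satisfy the condition above. The true run then coincides with this one, and its output fails by the claim.

**Part (b).** Put $h=\delta/(2G)$. Let $\mathcal N$ be an $h$-net of the ball of radius $21\rho$, of size at most $(1+42\rho/h)^p\le H^p$. For $x\in\mathcal N$, let $y_x$ be $-\langle v,x\rangle$ rounded down to a multiple of $h$. It takes at most $42\rho/h+2\le H$ values.

Take $\mathbb S=\mathcal N\cup\{x_0\}$, with one extra point $x_0$, and set

$$\ell(\cdot,x_0)=\Phi_v,\qquad\ell(\theta,x)=\Phi_0(\theta)+\tfrac G2\big(y_x-\|\Pi\theta-x\|\big)\quad(x\in\mathcal N).$$

These functions are $G$-Lipschitz and at most $\Phi_v$. The attack returns a net point nearest to $\Pi\theta$, with a fixed rule for ties. Its error is at most $3Gh/2\le\delta$, and it does not depend on $v$.

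The answer to each query is determined by at most one value $y_x$. A deterministic method therefore has at most $H^Q$ possible outputs. By the claim and the cap bound, each of them succeeds with probability at most $2e^{-p/200}$. A union bound finishes the proof. ∎
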